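# Compact Location Is Hard on a Tree Plus Three Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the placement of $p$ facilities on the nodes of a network so as to minimize their average pairwise distance. Radhakrishnan, Krumke, Marathe, Rosenkrantz and Ravi solved this problem on trees in polynomial time. We determine how far their result extends.

The problem remains polynomial on a tree plus two edges. On a tree plus three edges, even with unit lengths, it has no polynomial time algorithm unless FPT = W[1], and no $n^{o(\sqrt{\log n})}$ time algorithm unless the Exponential Time Hypothesis fails. On series-parallel networks it is strongly NP-hard. Assuming FPT ≠ W[1], we characterize the polynomial cases among all classes of networks closed under taking minors, subdividing edges and attaching leaves.

We also show that minimizing the variance of a placement is weakly NP-hard already on trees. For polynomially bounded integer lengths it obeys the same characterization. So does the maximum cut problem in shortest path metrics.

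## 1 Introduction

A compact location problem asks for $p$ nodes of a network that lie close together. Radhakrishnan et al. [RK+93] considered minimum average distance placement (MAP) and minimum variance placement (MVP), which minimize the sum of the pairwise distances and the sum of their squares. Both are NP-hard in general. For trees, they gave an $O(p^2n)$ dynamic program for MAP, along with extensions to node weights and distinguished nodes. They also defined MVP on trees, but gave neither an algorithm nor a hardness proof for it.

Dynamic programs on trees often extend to bounded treewidth, or at least to trees with a constant number of extra edges. We show that, under standard assumptions, this one extends to neither.

### 1.1 Minimum Average Distance Beyond Trees

Our main result locates the exact number of extra edges at which the problem becomes hard. ETH denotes the Exponential Time Hypothesis.

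**Theorem 1.1** *MAP is solvable in polynomial time on connected networks with $n$ nodes and at most $n+1$ edges. On connected networks with $n+2$ edges, all of length one, it has no polynomial time algorithm unless FPT = W[1], and no $n^{o(\sqrt{\log n})}$ time algorithm unless ETH fails.*

The lower bound uses no node weights and no distinguished nodes. Every hard instance comes from one multigraph $F$, **a triangle with two of its sides doubled**, by subdividing edges and attaching trees. We do not know whether this case is NP-hard. With more cycles we obtain NP-hardness.

**Theorem 1.2** *MAP is NP-hard on series-parallel networks with unit lengths, even if deleting one node leaves a forest.*

### 1.2 Extension to classes of networks

Call a class of connected multigraphs **topological** if it is closed under taking connected minors, subdividing edges and attaching leaves. Minors keep parallel edges and discard loops. Examples are trees, cacti, planar graphs, graphs of treewidth at most $c$, and trees with at most $c$ extra edges. The **bond** $B_t$ consists of two nodes, its poles, joined by $t$ parallel edges.

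**Theorem 1.3** *Let $\mathcal C$ be a topological class.*

*(a) If $\mathcal C$ contains every bond, then MAP is NP-hard on $\mathcal C$, even with unit lengths.*

*(b) If $\mathcal C$ contains $F$, then both conditional lower bounds of Theorem 1.1 hold on $\mathcal C$, even with unit lengths.*

*(c) Otherwise MAP is solvable in polynomial time on $\mathcal C$, even with arbitrary lengths, node weights and distinguished nodes.*

### 1.3 Extension to other objectives

**Theorem 1.4** *With lengths written in binary, MVP is NP-hard on trees consisting of two-edge paths that share one endpoint. With polynomially bounded integer lengths, MVP is NP-hard in case (a) of Theorem 1.3, satisfies both conditional lower bounds in case (b), and is polynomial in case (c).*

The next result answers a question of Karpinski, Lingas and Sledneu [KLS12] about bounded treewidth, in the case of maximum cuts.

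**Theorem 1.5** *Metric Max-Cut is NP-hard in case (a) of Theorem 1.3 and satisfies both conditional lower bounds in case (b), even with unit lengths. It is polynomial in case (c).*

Section 2 defines the problems and Section 3 reviews earlier work. Section 4 proves the lower bounds, and Section 5 gives the algorithms. The reduction for maximum cuts is in the Appendix.

## 2 Preliminaries

A **network** is a connected multigraph with positive integer edge lengths, and $d$ is its shortest path distance. Series-parallel means having no $K_4$ minor. For a set $P$ of nodes, $\mathrm{SOD}(P)$ and $\mathrm{SSQ}(P)$ are the sums of $d(x,y)$ and of $d(x,y)^2$ over the unordered pairs in $P$.

**(1) Location problems**

**Instance:** A network with $n$ nodes and an integer $2\le p\le n$.

**Requirement:** Find a set $P$ of $p$ nodes, called a placement, that minimizes $\mathrm{SOD}(P)$ (MAP) or $\mathrm{SSQ}(P)$ (MVP).

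With node weights, the total weight of $P$ is added to the objective. Distinguished nodes must belong to $P$.

**(2) Metric Max-Cut**

**Instance:** A network.

**Requirement:** Find a set $P$ of nodes that maximizes $\sum_{x\in P,\,y\notin P}d(x,y)$.

**(3) Charge Selection**

**Instance:** A network $H$, integers $Q$ and $K$, and a list of items. Item $\alpha$ has a node $z_\alpha$, a nonzero integer charge $q_\alpha$ and an integer price $w_\alpha$. Charges and prices may be negative. All numbers, including the lengths, are written in unary.

**Requirement:** Call a set $I$ of items *feasible* if its charges sum to $Q$. Decide whether some feasible set has energy at most $K$, where the *energy* is
$$E(I)=\sum_{\alpha\in I}w_\alpha+\sum_{\{\alpha,\beta\}\subseteq I}q_\alpha q_\beta\, d(z_\alpha,z_\beta).$$

**(4) Vector Sum**

**Instance:** Nonempty sets $A_1,\dots,A_\kappa\subseteq\{-N,\dots,N\}^m$, each of size at most $N$.

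**Requirement:** Decide whether there are $a_r\in A_r$ with $a_1+\dots+a_\kappa=0$.

We use two standard facts. If FPT ≠ W[1], cliques of size $h$ cannot be detected in time $f(h)n^{O(1)}$ for any computable $f$ [DF95]. Under ETH, 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [IPZ01].

## 3 Related Work

The journal version of [RK+93] is [KM+97]. Bender et al. [BB+08] approximate MAP under the Manhattan distance, and report an exact dynamic program for points on a line or a ring. We know of no earlier lower bound for MAP on networks of bounded treewidth, or for MVP on trees.

Karpinski, Lingas and Sledneu [KLS12] solve metric cut and partition problems on trees. They leave the maximization versions open for bounded treewidth. Theorem 1.5 settles Max-Cut, and hence also the version in which the sizes of the two sides are part of the input. We do not treat Max-Bisection.

Our reductions need vectors $\nu$ with $\sum\nu_x=0$ and $\sum\nu_x\nu_y d(x,y)>0$, that is, violations of negative type. Campbell, Hendrey, Lund and Tompkins [CH+25] find such a vector, supported on three pairs of points, in every metric graph containing a theta. The vectors in Lemma 4.3 have a similar shape. We need arbitrarily many mutually orthogonal ones in a graph of fixed topology. We also need a way to make distant parts of a placement follow a single choice.

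The hardness of Vector Sum, and the use of a squared norm to turn a sum into pairwise terms, appear in the work of Abboud, Lewi and Williams [ALW14]. Grouping variables and clauses for the ETH bound follows Pătraşcu and Williams [PW10]. Completing a square to encode a subset sum, as in Theorem 4.7, is also a standard device.

## 4 Hardness Results

We first show that attached trees can simulate signed charges and arbitrary prices. We then prove that Charge Selection is hard on subdivisions of $F$ and of bonds.

### 4.1 Simulating charges

**Lemma 4.1** *An instance of Charge Selection on $H$ reduces in polynomial time to the decision version of MAP on a unit length network obtained from $H$ by subdividing edges and attaching trees.*

**Proof:** Write $d_{\alpha\beta}=d(z_\alpha,z_\beta)$.

*Step 1: positive charges.* Regard $E$ as a polynomial in the indicator variables $\chi_\alpha$ of $I$. For each negative charge substitute $\chi_\alpha=1-\chi'_\alpha$, so that
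$$q_\alpha\chi_\alpha=q_\alpha+|q_\alpha|\chi'_\alpha .$$
This gives an equivalent instance with charges $|q_\alpha|$ and new values of $Q$, $K$ and the prices.

The case $Q\le0$ is trivial. An item with $q_\alpha\ge Q$ can be feasible only on its own, so we test it and delete it. We may thus assume $1\le q_\alpha<Q\le\sum_\beta q_\beta$. Adding $cq_\alpha$ to every price adds $cQ$ to every feasible energy, so we may also assume $w_\alpha\ge0$.

*Step 2: a continuous problem.* Let $D$ be the diameter of $H$, and put
$$U=|K|+1+\max_\alpha w_\alpha+D\sum_\alpha q_\alpha,\qquad \lambda_\alpha=2QU+\frac{w_\alpha}{q_\alpha}.$$
For real $y$ with $0\le y_\alpha\le q_\alpha$ and $\sum y_\alpha=Q$, define
$$\bar E(y)=\sum_\alpha\frac{w_\alpha y_\alpha}{q_\alpha}+\sum_{\alpha<\beta}y_\alpha y_\beta d_{\alpha\beta},\qquad 
\Phi(y)=\bar E(y)+\sum_\alpha\lambda_\alpha\frac{y_\alpha(q_\alpha-y_\alpha)}{Q-q_\alpha}.$$
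A feasible set $I$ gives a point with $y_\alpha\in\{0,q_\alpha\}$ and $\Phi(y)=E(I)$.

We claim that in a no-instance $\Phi\ge K+1$ everywhere. Let $\eta=\sum_\alpha\min(y_\alpha,q_\alpha-y_\alpha)$. Since $\max(y_\alpha,q_\alpha-y_\alpha)\ge1/2$, we have $\Phi(y)\ge\bar E(y)+U\eta$. If $\eta\ge1$, this is at least $U\ge K+1$.

If $\eta<1$, round each $y_\alpha$ to the nearer of $0$ and $q_\alpha$. The rounded coordinates have an integer sum differing from $Q$ by less than one, so they describe a feasible set $I$. The partial derivatives of $\bar E$ are at most $U$ in absolute value. Hence $\Phi(y)\ge E(I)\ge K+1$, proving the claim.

*Step 3: the network.* Let $T=3Q^2$. Replace each edge of length $\ell$ by a path of $T\ell$ unit edges. At $z_\alpha$ attach a path with
$$\ell_\alpha=\lceil T\lambda_\alpha/(Q-q_\alpha)\rceil$$
unit edges, ending in a node $u_\alpha$. Let $d'$ be the new distance and $n_0$ the number of nodes so far. Since $y(Q-y)=y(Q-q)+y(q-y)$,
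$$\sum_{\alpha<\beta}y_\alpha y_\beta d'(u_\alpha,u_\beta)
=T\sum_{\alpha<\beta}y_\alpha y_\beta d_{\alpha\beta}+\sum_\alpha\ell_\alpha y_\alpha(Q-y_\alpha)
=T\bigl(2Q^2U+\Phi(y)\bigr)+e, \tag{1}$$
where $0\le e\le Q^2$.

Put $W=n_0(n_0+1)$, attach $Wq_\alpha$ leaves to each $u_\alpha$, and let $p=WQ$. Consider a placement that uses only these leaves, $Wy_\alpha$ of them at $u_\alpha$. Its cost is $p(p-1)$ plus $W^2$ times (1). A yes-instance therefore has a placement of cost at most
$$K'=p(p-1)+W^2\bigl(T(2Q^2U+K)+Q^2\bigr).$$

Any placement can be moved onto these leaves by replacing at most $n_0$ nodes. This changes its cost by at most $n_0p(n_0+1)=W^2Q$. So in a no-instance every placement costs at least $K'+W^2(T-Q^2-Q)>K'$. □

### 4.2 Distances in $F$

Fix $m\ge1$, and let $J=4m+3$ and $L=J+1$. Name the nodes of $F$ as $o,o',o''$. Edges $e_0,e_1$ join $o$ to $o'$, and edges $e_2,e_3$ join $o$ to $o''$. These four have length $2L$, and the edge $o'o''$ has length $4$. For now we treat edges as real intervals.

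For $1\le h\le L$, let $[i,h]$ be the point of $e_i$ whose distance from $o$ along $e_i$ is $L+h$ for even $i$, and $L+1-h$ for odd $i$. Edge indices are taken modulo 4.

Take two points at distances $L+x$ and $L+x'$ from $o$ along their edges. Comparing the routes through and avoiding $o$, their distance is

- $|x-x'|$ on the same edge;
- $2L-|x+x'|$ on two parallel edges;
- $2L+2-|x+x'-2|$ otherwise.

Substitution gives, for integers $C_i$ and $C'_i$,
$$\begin{aligned}
d([i,h],[i,h'])&=|h'-h|,\\
d([i,h],[i+1,h'])&=C_i-|h'-h-1|,\\
d([i,h],[i+2,h'])&=C'_i-h-h'.
\end{aligned}\tag{2}$$

For $1\le j\le J$ and $0\le\theta\le1$, define the site $z_j(\theta)=[j,\,j+\theta]$.

**Lemma 4.2** *The distance between $z_j(\theta)$ and $z_{j'}(\theta')$ is $|\theta-\theta'|$ if $j'=j$, and $C_j-|\theta-\theta'|$ if $j'=j+1$. If $|j-j'|\ge2$, it is an affine function of $(\theta,\theta')$ with integer coefficients.*

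**Proof:** The first two cases are instances of (2). In the third, any absolute value in (2) has an argument within one of a nonzero multiple of 4. Its sign is therefore fixed. □

For $\mu,\nu\in\mathbb Z^J$ let $\langle\mu,\nu\rangle=\sum_{j,j'}\mu_j\nu_{j'}\,d(z_j(0),z_{j'}(0))$.

**Lemma 4.3** *There is a linear map $V:\mathbb Z^m\to\mathbb Z^J$ such that, for all $a$,*
$$\sum_jV_j(a)=0,\qquad \|V(a)\|_\infty\le2\|a\|_\infty,\qquad \langle V(a),V(a)\rangle=8\|a\|_2^2 .$$

**Proof:** For $j\le J-4$, let $\mu_j$ have entry $-1$ at $j$, entry $+1$ at $j+4$, and zeros elsewhere. By (2),
$$\langle\mu_j,\mu_j\rangle=-8,\qquad \langle\mu_j,\mu_{j+1}\rangle=2C_j-2(C_j-4)=8 .$$
If $|j-j'|\ge2$, the relevant formula of (2) is affine on $\{j,j+4\}\times\{j',j'+4\}$, because no argument of an absolute value takes both signs there. Hence $\langle\mu_j,\mu_{j'}\rangle=0$.

For $1\le s\le m$ put $\nu_s=\mu_{4s-3}+\mu_{4s-2}+\mu_{4s-1}$. These vectors are mutually orthogonal for $\langle\cdot,\cdot\rangle$, and $\langle\nu_s,\nu_s\rangle=-24+32=8$. Take $V(a)=\sum_s a_s\nu_s$. Each coordinate receives at most two contributions. □

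### 4.3 Three extra edges

Suppose that each set $A_r$ could choose a vector $a_r$ and put the charges $V(a_r)$ on the sites. By Lemma 4.3, the energy would be $4\|\sum a_r\|^2$. The difficulty is to make all $J$ sites choose the same vector.

We do this by adding large charges of alternating sign, and by recording the chosen vector in a tiny offset $\theta$. By Lemma 4.2, opposite charges at consecutive sites pay a multiple of $|\theta-\theta'|$. The other interactions of the large charges are either negligible or can be cancelled by prices.

**Lemma 4.4** *Vector Sum reduces to Charge Selection on a subdivision of $F$ in time $(2^{\kappa m}N)^{O(1)}$.*

**Proof:** Set
$$k=\kappa J,\qquad X=8k^32^kN^2,\qquad M=2X^2,\qquad \varepsilon=\frac1{XM}.$$
Number the pairs $(r,a)$ with $a\in A_r$ as $1,2,\dots$, in order of increasing $r$. Let $\theta(r,a)$ be $\varepsilon$ times the number of $(r,a)$. Then $0<\theta(r,a)\le\varepsilon kN\le1$.

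*Items.* For each $r\le\kappa$ and $j\le J$ there is a group with index $g=(r-1)J+j$. Put $b_g=(-1)^j2^g$. The group has one item for each $a\in A_r$, with
$$\text{location } z_j(\theta(r,a))\qquad\text{and charge } Mb_g+V_j(a).$$
Let $Q=M\sum_gb_g$.

A *transversal* contains one item from every group. It is *consistent* if, for each $r$, the $J$ groups of $r$ choose the same vector. Consistent transversals are feasible, since $\sum_jV_j(a)=0$.

*The energy of a transversal.* Let the item chosen from group $g$ have offset $\theta_g$ and charge $Mb_g+v_g$. Write $d_{gg'}$ for the distance between two chosen items, and $d^0_{gg'}$ for its value when both offsets are zero. The pair terms of the energy sum to
$$M^2\sum_{g<g'}b_gb_{g'}d_{gg'}+\sum_{g<g'}\bigl(Mb_gv_{g'}+Mb_{g'}v_g+v_gv_{g'}\bigr)d_{gg'}. \tag{3}$$

Consider the first sum. If two groups belong to different sets $A_r$, the order of their offsets is fixed in advance. Lemma 4.2 then shows that $d_{gg'}$ is affine in the offsets. The same holds for nonconsecutive groups of one set. Consecutive groups of one set have $b_gb_{g+1}<0$. So the first sum is an affine function of the offsets plus
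$$R=M^2\sum_{g:\ J\nmid g}|b_gb_{g+1}|\,|\theta_g-\theta_{g+1}| .$$
For a consistent transversal $R=0$. For any other, $R\ge M^2\varepsilon=2X$.

In the second sum, each coefficient has absolute value at most $8M2^kN$, and $|d_{gg'}-d^0_{gg'}|\le2\varepsilon kN$. Replacing $d$ by $d^0$ therefore changes this sum by at most
$$\frac{k^2}{2}\cdot8M2^kN\cdot2\varepsilon kN=XM\varepsilon=1 .$$
After the replacement, each term $Mb_gv_{g'}d^0_{gg'}$ depends on only one chosen item.

It follows that (3) equals $\sum_g\varphi_g+R+Y+e$, where
$$Y=\sum_{g<g'}v_gv_{g'}d^0_{gg'},\qquad |e|\le1,$$
and $\varphi_g$ is an explicitly computable function of the item chosen from group $g$. Give each item of group $g$ the provisional price $-\varphi_g$, and write $E_0$ for the resulting energy. For every transversal,
$$E_0=R+Y+e .$$

We always have $|Y|\le2k^2N^2(2L+2)\le X$. An inconsistent transversal thus has $E_0\ge X-1\ge3$. For a consistent transversal with vectors $a_1,\dots,a_\kappa$, Lemma 4.3 gives
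$$Y=\tfrac12\Bigl\langle\sum_rV(a_r),\sum_rV(a_r)\Bigr\rangle=4\Bigl\|\sum_ra_r\Bigr\|_2^2 .$$
So a yes-instance has a feasible transversal with $E_0\le1$. In a no-instance every transversal has $E_0\ge3$.

*Excluding other sets.* Choose an integer $\Gamma$ with $\Gamma>1+|E_0(I)|$ for all sets $I$ of items. Such a bound is obtained by summing the absolute values of all terms. Add a surcharge $\Gamma2^{k-g}$ to every price in group $g$, and set $K=\Gamma(2^k-1)+1$. A transversal has energy at most $K$ exactly when $E_0\le1$.

Let $I$ be feasible, with $n_g$ items from group $g$. The small parts $V_j(a)$ of its charges have total absolute value at most $2kN^2<M$. Hence $\sum_g(n_g-1)b_g=0$.

Suppose $I$ is not a transversal, and let $g$ be the first index with $n_g\ne1$. Reducing modulo $2^{g+1}$ shows that $n_g$ is odd, so $n_g\ge3$. The surcharge of $I$ then exceeds that of a transversal by at least
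$$\Gamma\bigl(2\cdot2^{k-g}-(2^{k-g}-1)\bigr)\ge\Gamma .$$
Thus $E(I)>K$, and the two instances are equivalent.

Finally, subdivide $F$ at the item locations, and multiply the lengths, the prices and $K$ by $1/\varepsilon$. All numbers are now integers of absolute value $(2^kN)^{O(1)}$. □

**Theorem 4.5** *Consider MAP on unit length networks obtained from $F$ by subdividing edges and attaching trees. A polynomial time algorithm implies FPT = W[1]. An $n^{o(\sqrt{\log n})}$ time algorithm refutes ETH.*

**Proof:** Lemmas 4.4 and 4.1 turn Vector Sum into such an instance with $n\le(2^{\kappa m}N)^{O(1)}$.

To detect an $h$-clique in a graph with vertices $1,2,\dots$, use one coordinate for each ordered pair of distinct $i,j\le h$. For each $i$, form a set with one vector per vertex $x$, equal to $x$ in all coordinates $(i,\cdot)$. For each $i<j$, form a set with one vector per ordered adjacent pair $(x,y)$, equal to $-x$ at $(i,j)$ and $-y$ at $(j,i)$. All other entries are zero.

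Zero sums correspond to $h$-cliques. Here $\kappa,m\le h^2$, and $N$ is polynomial in the size of the graph. This proves the first statement.

Now take a 3-SAT formula with $s$ clauses. Write each clause as $l_1+l_2+l_3+y+y'-3=0$, with new 0/1 variables $y,y'$. Let $\kappa=m=\lceil s^{1/3}\rceil$. Divide the equations evenly into $m$ blocks, and add the equations of each block with multipliers $1,4,4^2,\dots$. Every left side lies in $[-3,2]$, so the solutions are unchanged.

Divide the variables evenly into $\kappa$ blocks. Let $A_r$ list the possible contributions of block $r$ to the $m$ equations, with the constant terms included in $A_1$. Then $N=2^{O(s^{2/3})}$, so $\log n=O(s^{2/3})$. A running time of $n^{o(\sqrt{\log n})}$ would be $2^{o(s)}$. □

### 4.4 Many parallel paths

**Theorem 4.6** *Charge Selection is NP-hard on subdivisions of bonds.*

**Proof:** We reduce from Exact Cover by 3-Sets [GJ79]. Let $S_1,\dots,S_t$ be triples in $\{1,\dots,3u\}$. For $1\le h\le 3u$ define
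$$c_i(h)=|\{x\in S_i:x\ge h\}|,\qquad c^*(h)=3u-h+1 .$$
A family of triples is an exact cover if and only if its vectors $c_i$ sum to $c^*$. Also $c_i\cdot c_j=\sum_{x\in S_i,\,y\in S_j}\min(x,y)$.

Take $B_t$ with edges of length $2L$, where $L$ is chosen below. Measure coordinates from the midpoints, towards the same pole. The distance between coordinates $x$ and $y$ is $|x-y|$ on one edge, and $2L-|x+y|$ on different edges. On edge $i$ put six items of charge one, at $\pm x$ for $x\in S_i$. Let $Q=6u$.

Let $s_i$ be the sum of the elements of $S_i$, and let $\delta_i$ be the sum of the pairwise distances of the six items on edge $i$. One of these items gets the price
$$\omega_i=12(u-1)s_i+2\|c_i\|^2-4c_i\cdot c^*-\delta_i,$$
and the others get price zero. Set $L=\sum_i|\omega_i|+108u^3$ and $K=72L\binom u2-2\|c^*\|^2$.

The 36 distances between edges $i$ and $j$ sum to
$$72L-4\sum_{x\in S_i,\,y\in S_j}\max(x,y)=72L-12(s_i+s_j)+4c_i\cdot c_j .$$
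So taking all the items on $u$ edges gives energy $K+2\|\sum c_i-c^*\|^2$, where the sum is over those edges.

Any other feasible set has at least $36\binom u2+1$ pairs on different edges. It has at most $18u^2$ pairs in all, each with $|x+y|\le6u$. Its energy is therefore at least
$$72L\binom u2+2L-108u^3-\sum_i|\omega_i|>K .$$
Thus energy at most $K$ is attainable exactly when an exact cover exists. □

Theorem 1.2 follows by Lemma 4.1. The resulting network is series-parallel, and all its cycles pass through both poles.

### 4.5 Minimizing the variance

**Theorem 4.7** *With lengths in binary, MVP is NP-hard on trees consisting of two-edge paths that share one endpoint.*

**Proof:** Given positive integers $a_1,\dots,a_m$, an integer $2\le k\le m$ and a target $0<B\le\sum a_i$, it is NP-hard to decide whether some $k$ of the numbers sum to $B$ [GJ79]. Put
$$p=2k+1,\quad A=1+\sum a_i,\quad L=256p^4A,\quad r_i=L+a_i,\quad R=kL+B .$$
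Let $\psi(r)=(4k-6)r^2+8Rr$, and define $\sigma_i>0$ by
$$(4k+2)\sigma_i^2=\psi(L+A)-\psi(r_i).$$
On $[L,L+A]$ we have $8R\le\psi'\le16k(L+A)$. Hence $1\le\sigma_i^2\le8AL$.

Let $Z=k(4k+2)L$, and let $s_i$ be $\sigma_i$ rounded down to a multiple of $1/Z$. Then $0\le(4k+2)(\sigma_i^2-s_i^2)\le1/k$.

The tree has a center and $m$ legs. Leg $i$ has two nodes, at distances $r_i-s_i$ and $r_i+s_i$ from the center. Multiplying by $Z$ makes the lengths integers of polynomial bit length. We analyze the unscaled tree.

All depths of leg nodes are within $4\sqrt{AL}=\gamma L$ of $L$, where $\gamma=1/(4p^2)$. Replace each distance by the nearest of $0,L,2L$. This changes its square by at most $12\gamma L^2$, so it changes the cost of any placement by at most $\frac32L^2$.

A placement contains some number $f\le k$ of complete legs. Its rounded cost is $L^2\bigl(2k+4\binom{2k}2-4f\bigr)$ if it contains the center, and $6kL^2$ more if it does not. The center together with $k$ complete legs thus beats every other kind of placement by at least $4L^2$ in rounded cost. Every optimal placement therefore has this form.

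If the chosen legs form the set $I$, expanding the squares gives
$$\begin{aligned}
\mathrm{SSQ}&=4\Bigl(\sum_Ir_i\Bigr)^2+(4k-6)\sum_Ir_i^2+(4k+2)\sum_Is_i^2\\
&=4\Bigl(\sum_Ia_i-B\Bigr)^2+k\psi(L+A)-4R^2-e,
\end{aligned}$$
where $0\le e\le1$. The optimum is at most $k\psi(L+A)-4R^2$ exactly in the yes-instances. □

**Lemma 4.8** *MAP on a unit length network $G$ reduces in polynomial time to MVP on a network obtained from $G$ by attaching leaves, with polynomially bounded integer lengths.*

**Proof:** Let $L=n^4$ and $W=9n^2L$. Attach $W$ leaves to every node by edges of length $L$, and ask for $Wp$ facilities. A placement using only new leaves, $Wy_x$ of them at $x$, costs
$$4L^2\binom{Wp}2+W^2\bigl(4L\,S(y)+e\bigr),$$
where $S(y)=\sum_{\{x,x'\}}y_xy_{x'}d(x,x')$ and $0\le e\le p^2n^2\le L$. Moving an arbitrary placement onto the new leaves changes its cost by at most $nWp(3L)^2\le W^2L$.

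The function $S$ is concave along any line that transfers mass between two coordinates. Its minimum subject to $0\le y_x\le1$ and $\sum y_x=p$ is therefore attained at a 0/1 point, and equals the MAP optimum $OPT$. So the MVP optimum is within $W^2L$ of $4L^2\binom{Wp}2+4W^2L\cdot OPT$. This determines the integer $OPT$. □

## 5 Location Problems Restricted to Networks Without an $F$ Minor

**Lemma 5.1** *Every block of a multigraph without an $F$ minor is a subdivision of a bond.*

**Proof:** A bridge is $B_1$. Any other block can be built from a cycle by adding open ears, and the first ear gives a subdivision of $B_3$. Suppose an ear is added to a subdivision of $B_s$ with $s\ge3$. If it joins the poles, we get a subdivision of $B_{s+1}$.

Otherwise one end $x$ is interior to one of the $s$ paths. Name the poles $u,v$ so that the other end $y$ does not lie on the segment from $x$ to $v$ of that path. Contract the segment from $u$ to $y$ of the path containing $y$. There are now two $u$–$x$ paths, two $u$–$v$ paths and one $x$–$v$ path, all internally disjoint. They give an $F$ minor. □

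**Lemma 5.2** *For a subdivision of $B_t$ with arbitrary lengths, one can compute in polynomial time an order of the nodes, a coloring $c$ with at most $3t$ colors, and integer functions $f,g$ such that*
$$d(x,y)=f(x,c(y))+g(y,c(x))\qquad\text{whenever $x$ precedes $y$.}$$
*The absolute values of $f$ and $g$ are at most a constant times the total length.*

**Proof:** Let the poles be $u,v$, and assign both to the first path. Let path $i$ have length $L_i$, and let $D=d(u,v)$. Write $\pi(x)$ for the distance of $x$ from $u$ along its path. Path $i$ receives three colors, and each node receives a key:

| color: range of $\pi(x)$ | key of $x$ |
|---|---|
| $[0,\ (L_i-D)/2)$ | $D/2+\pi(x)$ |
| $[(L_i-D)/2,\ L_i/2)$ | $L_i/2-\pi(x)$ |
| $[L_i/2,\ L_i]$ | $\pi(x)-L_i/2$ |

Order all nodes by increasing key, breaking ties arbitrarily.

Let $\tau(x)=(d(x,u)-d(x,v))/2$. Then $|\tau(x)|$ is the smaller of $D/2$ and the key of $x$. Also $\tau\le0$ on the first two colors of a path, and $\tau\ge0$ on the third.

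For nodes on different paths, the route through $u$ exceeds the route through $v$ by $2(\tau(x)+\tau(y))$. If $x$ precedes $y$, then $|\tau(y)|\ge|\tau(x)|$. The color of $y$ therefore identifies a pole on a shortest route.

For two nodes on path $i$, their colors and order determine which has the smaller $\pi$. Call that node $x'$ and the other $y'$. Their distance is
$$\min\{\pi(y')-\pi(x'),\ L_i+D-\pi(y')+\pi(x')\}.$$
The second term can be smaller only if $x'$ has the first color and $y'$ the third. In that case the first term minus the second is twice the key of $y'$ minus twice the key of $x'$. The order again identifies a shortest route.

So for each ordered pair of colors, one formula gives $d(x,y)$ whenever $x$ precedes $y$. Each formula is a term in $x$ plus a term in $y$. □

**Theorem 5.3** *Suppose that every block of a network is a subdivision of a bond with at most $t$ edges. Then MAP with arbitrary rational node weights and distinguished nodes can be solved with $n^{O(t)}$ arithmetic operations. MVP can be solved in time $(n\ell)^{O(t^2)}$, where $\ell$ is the largest length.*

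**Proof:** Root the network at a node. Let $G_x$ consist of $x$ and all the blocks below it.

*MAP.* Following [RK+93], assign to a set $A\subseteq G_x$ the cost
$$\mathrm{SOD}(A)+(p-|A|)\sum_{a\in A}d(a,x)$$
plus the weight of $A$. Let $COST_x(i)$ be the minimum over sets of size $i$ containing all distinguished nodes of $G_x$. This cost is additive over the node $x$ and the branches below it. We can therefore combine their tables by trying all splits of $i$. It remains to compute the table of one branch.

Let the branch begin with a block whose top node is $x_0$. For each other node $x$ of the block, let $m_x$ be the number of facilities in $G_x$. Put $m_{x_0}=p-i$, so that $\sum m_x=p$. We must minimize
$$\sum_{x\ne x_0}COST_x(m_x)+\sum_{\{x,y\}}m_xm_y\,d(x,y).$$

Apply Lemma 5.2 to the block. Let $m^-_C(x)$ and $m^+_C(x)$ be the sums of $m_y$ over the nodes of color $C$ before and after $x$. The second sum equals
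$$\sum_xm_x\sum_C\bigl(f(x,C)\,m^+_C(x)+g(x,C)\,m^-_C(x)\bigr).$$
Enumerate the totals of the at most $3t$ colors. Then process the nodes in order, keeping the running totals as the state. The contribution of $x$ depends only on $m_x$, the state and the enumerated totals. This gives the table in $n^{O(t)}$ operations. The optimum is $COST(p)$ at the root.

*MVP.* The *moments* of a list of numbers are its length, its sum and its sum of squares. For each $x$ we compute all pairs consisting of $\mathrm{SSQ}(A)$ and the moments of $(d(a,x))_{a\in A}$, over $A\subseteq G_x$. The moments of two lists $(r)$ and $(r')$ determine $\sum_{r,r'}(r+r')^2$, so branches at $x$ can be combined.

Within a block, process the nodes other than $x_0$ in the order of Lemma 5.2. The state records:

- the value of SSQ so far;
- the moments of the distances to $x_0$;
- for each pair of colors $(C,C')$, the moments of the numbers $d(a,x)+f(x,C')$, over processed nodes $x$ of color $C$ and chosen nodes $a\in G_x$.

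Let $y$ be the next node. For $a\in G_x$ and $a'\in G_y$,
$$d(a,a')=\bigl(d(a,x)+f(x,c(y))\bigr)+\bigl(d(a',y)+g(y,c(x))\bigr).$$
The old state and one table entry for $y$ therefore determine the new state. A state consists of $O(t^2)$ integers of absolute value $(n\ell)^{O(1)}$, which gives the time bound. □

**Proof of Theorems 1.1, 1.3 and 1.4:** Parts (a) and (b) of Theorem 1.3 follow from Lemma 4.1 and Theorems 4.5 and 4.6. In case (c), the class excludes $F$ and some bond as minors. By Lemma 5.1, Theorem 5.3 applies with a fixed $t$.

The number of edges outside a spanning tree cannot grow when taking connected minors, and it equals three for both $F$ and $B_4$. This gives Theorem 1.1. Theorem 1.4 follows from Theorem 4.7, Lemma 4.8 and Theorems 1.3 and 5.3. □

## 6 Appendix

The value of the cut defined by $P$ is $\sum_{x\in P}\sum_yd(x,y)-2\,\mathrm{SOD}(P)$. For each size of $P$, maximizing it is an instance of MAP with node weights. Theorem 5.3 thus gives the algorithm in Theorem 1.5. The lower bounds follow by using the next lemma in place of Lemma 4.1.

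**Lemma 6.1** *Lemma 4.1 also holds for Metric Max-Cut.*

**Proof:** Perform Step 1 of Lemma 4.1, and add an item of charge $2Q+1$, which no feasible set can use. Index the items by $\alpha\ge1$. Choose any node $z_0$, and put
$$q_0=\tfrac12\sum_{\alpha\ge1}q_\alpha-Q\ \ge\ \tfrac12 .$$
On the box given by $0\le\sigma_0\le q_0$ and $|\sigma_\alpha|\le q_\alpha$, define $S=\sum_{\alpha\ge0}\sigma_\alpha$ and $\xi=S+\sigma_0$.

Encode a set $I$ by $\sigma_0=q_0$, with $\sigma_\alpha=q_\alpha$ for $\alpha\in I$ and $\sigma_\alpha=-q_\alpha$ for the other items. Then $\xi=2(\sum_Iq_\alpha-Q)$. For feasible sets $S=-q_0$, so
$$\sigma_\alpha(S-\sigma_\alpha)=-q_0\sigma_\alpha-q_\alpha^2 .$$
The difference $4E(I)-\sum_{0\le\alpha<\beta}\sigma_\alpha\sigma_\beta d_{\alpha\beta}$ is affine in $\sigma_1,\sigma_2,\dots$. We can therefore compute polynomially bounded rationals $c,c_\alpha$ such that
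$$\bar E(\sigma)=c+\sum_{\alpha\ge1}c_\alpha\sigma_\alpha(S-\sigma_\alpha)+\sum_{0\le\alpha<\beta}\sigma_\alpha\sigma_\beta d_{\alpha\beta}$$
equals $4E(I)$ for every feasible $I$.

Choose a polynomially bounded integer $U\ge4|K|+4$ that bounds all $|c_\alpha|$. Let it also bound the absolute values of $\bar E$ and its partial derivatives on the box. Put $\Phi=\bar E+4U\Pi$, where
$$\begin{aligned}
\Pi&=\xi^2+\sum_{\alpha\ge1}(q_\alpha^2-\sigma_\alpha^2)+4(q_0^2-\sigma_0^2)\\
&=\text{const}+\sum_{\alpha\ge1}\sigma_\alpha(S-\sigma_\alpha)+3\sigma_0(S-\sigma_0).
\end{aligned}$$
A feasible set has $\Pi=0$. So a yes-instance has an encoding with $\Phi\le4K$.

In a no-instance, $\Phi\ge4K+4$ throughout the box. If $\Pi\ge\frac12$, this holds because $\Phi\ge U$. Otherwise let
$$\eta=2(q_0-\sigma_0)+\sum_{\alpha\ge1}(q_\alpha-|\sigma_\alpha|),$$
so that $\xi^2+\eta\le\Pi<\frac12$. Round $\sigma$ to the nearest encoding of a set $I$. There $\xi$ is an even integer of absolute value at most $|\xi(\sigma)|+\eta<2$, so $I$ is feasible. Hence $\Phi(\sigma)\ge4E(I)-U\eta+4U\eta\ge4K+4$.

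Let $R=\sum_{\alpha\ge0}q_\alpha$ and $T=\lceil2R^2\rceil$. Replace each edge of length $\ell$ by $T\ell$ unit edges. Attach a path of $12TU$ edges at $z_0$, and a path of $\lceil T(4U+c_\alpha)\rceil$ edges at each other $z_\alpha$. Let $n_0$ be the number of nodes so far, and put $W=2n_0(n_0+1)$. Attach $Wq_\alpha$ leaves to the end of path $\alpha$, for every $\alpha\ge0$.

Describe a cut by signs $s_x=\pm1$. Maximizing its value is the same as minimizing $\sum_{\{x,y\}}s_xs_y\,d(x,y)$. Let $W\sigma_\alpha$ be the sum of the signs of the leaves of path $\alpha$. Reversing all signs if necessary, assume $\sigma_0\ge0$. Then
$$\sum_{\{x,y\}}s_xs_y\,d(x,y)=W^2\bigl(T\Phi(\sigma)+c'+e\bigr),$$
where $c'$ is a computable constant and $|e|\le3R^2$. The error has three sources, each contributing at most $R^2$: the rounded path lengths, the leaf edges, and the pairs containing one of the first $n_0$ nodes.

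Since $4T>6R^2$, the optimum separates yes-instances from no-instances. □
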